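# STORAGE AND COMPLEXITY OF SEMIALGEBRAIC ONE-POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The interpolatory-Newton iteration of order $n$ goes through its Taylor coefficients about $\log_2 n$ times. We determine how much of this rereading is unavoidable when storage is limited. An iteration is here a finite program on real registers with arbitrary semialgebraic operations.

For one equation, $S$ registers, a fixed reading order and a free record of the results of earlier passes, the least number of passes is $\log_{S+1}n+O(\log\log n)$. For $N$ equations and adaptive random access, we find how often each derivative must be read, up to a factor $1+o(1)$ as $N\to\infty$. Here $n$ is fixed and the storage lies between a suitable multiple of $N^\sigma$ and $o(N^{\sigma+1})$, for an integer $2\le\sigma<n$. For a scalar equation whose two summands are held separately, the maximal order with $m\ge4$ real messages is exactly twice the $(m-1)$st Fibonacci number.

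## 1. INTRODUCTION

Traub and Woźniakowski [77] obtain an iteration $\mathrm{IN}_n$ of order $n$ by applying $\lceil\lg n\rceil$ Newton steps to the Taylor polynomial of $F$, where $\lg=\log_2$. Their lower bound (4.19) charges one operation for each datum. Their Conjecture 5.1 asserts, in particular, that a further factor $\log n$ is necessary.

As an operation count the conjecture is false; see Trojan [78], [80]. In the scalar case, truncating the polynomial at degree $2^j-1$ in the $j$th inner step already gives linear cost. This modification still returns to the data about $\lg n$ times. We ask whether some other way of combining the data can avoid doing so. For finite semialgebraic programs we prove three results.

**(a) Sequential access.** Suppose the data of a scalar equation are read in a fixed order, using $S$ registers, and the results of earlier passes are kept free of charge. The maximal order after $r$ passes lies between $S(S+1)^{r-1}$ and $(r+1)^2(S+1)^{r+1}$. It follows that, in any fixed dimension, the factor $\log n$ is necessary for iterations with bounded storage which make complete passes.

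**(b) Random access.** Fix $n$, let the dimension $N$ grow, and allow $o(N^3)$ registers. An iteration of order $n$ must read the entries of $F^{(s)}(x)$, $2\le s<n$, on average at least
$$\left\lceil\lg\left(1+\frac{n-1}{s-1}\right)\right\rceil-1-o(1)$$
times. One iteration with $O(N^2)$ registers attains all these counts. Thus $\mathrm{IN}_n$ makes asymptotically optimal use of $F''$, but in general rereads the higher derivatives too often. Theorem 5.1 also covers larger storage.

**(c) Divided information.** If $F=f+g$ is scalar and the data of $f$ and $g$ are held by different processors, we find the exact maximal order for every schedule of messages. The best order per message is the golden ratio.

The closest earlier results to (a) concern values of $F$ and its derivatives. Brent, Winograd and Wolfe [73] bound by $S+1$ the order of iterations which use $F,\dots,F^{(S-1)}$ at each point. Colbrook [26], in proving the conjecture of Kung and Traub [74], obtains the bound $S(S+1)^{r-1}$ for $r$ groups of $S$ such values, with derivatives of any order. Result (a) shows that the base $S+1$ remains optimal when a pass computes *nonlinear* functionals. It does not contain Colbrook's theorem, which has no polynomial factor and allows arbitrary rules.

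The closest result to (c) is due to Luo and Tsitsiklis [91]. In the smooth model of Abelson [80], they show that an exact zero of the sum of two polynomials with $n$ coefficients requires $n$ messages. Storage bounds counted in bits are known for convex optimization; see Marsden, Sharan, Sidford and Valiant [22]. These do not apply to registers which hold exact real numbers.

Our proofs borrow several ideas. Counting the differentials of messages is due to Abelson [80], and Grigoriev [08] uses infinitesimals in real communication complexity. The induction over rounds follows the pattern of pointer chasing (Nisan and Wigderson [93]). The selection of data read at different times is in the style of Alon and Maass [88]. The main new step is to use an undetected perturbation of one group of data to differentiate the undetected perturbations of another.

Section 2 gives the model and Section 3 the perturbation lemmas. Results (a), (b) and (c) are proved in Sections 4, 5 and 6.

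## 2. ITERATIONS WITH LIMITED STORAGE

Let $F:\mathbb R^N\to\mathbb R^N$ be analytic near a simple zero $\alpha$. Let $x$ be the current approximation and $h=\alpha-x$. The *data* are the Taylor coefficients $\partial^\mu F_a(x)/\mu!$. Such a datum has row $a$, monomial $y^\mu$ and degree $|\mu|$. There are
$$M_s=N\binom{N+s-1}{s}$$
data of degree $s$. The standard information $\mathfrak N_n$ consists of the $d_{N,n}=\sum_{s<n}M_s$ data of degree less than $n$. They are the coefficients of a polynomial $w(y)$ with $w(h)=O(\|h\|^n)$.

**Definition 2.1**

An *iteration with storage $S$* is a finite tree acting on $S\ge1$ real registers, initially zero. An internal node reads at most one datum. It replaces the register contents by a semialgebraic function of $x$, that datum and the old contents. It selects a child by semialgebraic tests on the same arguments. A leaf returns $\varphi(x;F)$, a semialgebraic function of $x$ and the registers.

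The iteration has *order $n$* if $\varphi(x;F)-\alpha=O(\|x-\alpha\|^n)$ as $x\to\alpha$, for every polynomial $F$ and every simple zero $\alpha$. ■

This covers every program with a bounded number of arithmetic operations, comparisons and root extractions per step. The data may be chosen adaptively, and the constant in the order estimate may depend on $F$. Some restriction on the operations is needed, since interleaving digits would pack all the data into one register. The iterations we construct use only $\mathfrak N_n$ and have order $n$ for all analytic $F$.

**Definition 2.2**

Fix a linear order on the data. An *$r$-pass iteration of width $S$* is a program as above which runs through the data $r$ times in this order, possibly skipping some. At the end of each pass the $S$ registers are copied to a read-only *record*. All later nodes may use the record as additional arguments. ■

For $N=1$, each inner step of $\mathrm{IN}_n$ is a pass of width 2, which accumulates $w(z)$ and $w'(z)$.

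Our scalar constructions use a standard interpolation estimate.

**Lemma 2.1**

Let $N=1$ and $w=w^*+w^{**}$, where the two polynomials have degree less than $n$ and bounded coefficients as $x\to\alpha$. Let $H$ be the Hermite interpolant of $w^{**}$ at $k\ge2$ nodes with $y_l-h=O(|h|^{p_l})$, $p_l\ge1$. Then the real zero $z$ of $w^*+H$ nearest to $0$ satisfies
$$z-h=O\big(|h|^{\min(n,\,p_1+\dots+p_k)}\big).$$

**Proof**

The divided differences of $w^{**}$ are bounded. Hence $H$ has bounded coefficients and $H'(0)=(w^{**})'(0)+O(|h|)$. So $(w^*+H)'$ is bounded away from zero on a fixed interval about $0$. Finally, $(w^*+H)(h)=O(|h|^n)+O(\prod_l|h-y_l|)$. ■

## 3. PERTURBATIONS OF THE INFORMATION

Fix a program, and let $k_0$ be the field generated by the finitely many real constants in its description. Fix a degree $\Delta\ge1$. Choose $\alpha,v\in\mathbb R^N$ and a polynomial map $G$ of degree $\Delta$ with $G(0)=0$. The components of $\alpha$ and $v$ and the nonconstant coefficients of $G$ are called the *parameters*. We take them algebraically independent over $k_0$, which is true of almost every choice. For $t>0$ put
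$$F(y)=G(y-\alpha),\qquad h=tv,\qquad x=\alpha-h,\qquad A=G'(0).$$
The data are the coefficients of $W(y)=G(y-h)$. Every minor of $A^{-1}$ is nonzero.

A semialgebraic subset of the line is a finite union of points and intervals. The program therefore follows one path for all small $t$. Cut this path into consecutive *segments*; if there is a record, include the ends of the passes among the cuts. List the register contents at the ends of the segments as
$$u_1,\dots,u_T,$$
with $S$ entries for each segment. Let $X_j$ be a set containing all data read in the segment which produces $u_j$.

Let $K$ be the field of real numbers algebraic over $k_0(\alpha,v,G)$. A semialgebraic function of $t$ defined over $K$ has, for small $t>0$, a convergent Puiseux expansion with coefficients in $K$; see Basu, Pollack and Roy [06, Chapters 2 and 3]. So all quantities on the path lie in one field $\Omega=K((t^{1/e}))$.

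Write $\operatorname{ord}$ for the least exponent of $t$ in a series or a vector of series. Let $\mathcal O$ be the discrete valuation ring of series with $\operatorname{ord}\ge0$. The *reduction* of an element of $\mathcal O$ is its constant term. We have

$$(3.1)\qquad\begin{aligned}&u_j\text{ is algebraic over }k_0(x,u_1,\dots,u_{j-1},X_j),\\&\varphi\text{ is algebraic over }k_0(x,u_1,\dots,u_T).\end{aligned}$$

Indeed, the graph of a real-valued semialgebraic function is described by the signs of finitely many polynomials. At each argument, one of them vanishes at the value without vanishing identically in the last variable. Otherwise nearby values would satisfy the same description. The same polynomial serves for all small $t$, and composing the steps of a segment gives (3.1).

The partial derivatives with respect to the parameters extend uniquely to $K$, and then coefficientwise to $\Omega$. By a *derivation* we mean an $\Omega$-linear combination of them. Derivations annihilate $k_0$ and $t$, and are closed under commutators. A derivation which annihilates a field annihilates everything algebraic over it. On polynomials in $y$, derivations act coefficientwise.

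Call a derivation $D$ *integral* if its values on the parameters lie in $\mathcal O$. In that case

$$(3.2)\qquad\operatorname{ord}Db\ge\operatorname{ord}b\quad\text{for all }b\in\Omega.$$

A *perturbation* is a polynomial map $Q$ of degree at most $\Delta$ with coefficients in $\Omega$. It is *admissible* if its coefficients lie in $\mathcal O$ and $\operatorname{ord}Q(h)\ge1$.

**Lemma 3.1**

For each perturbation $Q$ there is a unique derivation $D_Q$ with $D_Qx=0$ and $D_QW=Q$. It is linear in $Q$ and satisfies

$$(3.3)\qquad D_Q\alpha=D_Qh=-A^{-1}Q(h).$$

It is integral if $Q$ is admissible.

**Proof**

Differentiating $W(h)=0$, $x=\alpha-h$ and $G(y)=W(y+h)$ forces (3.3) and
$$(D_QG)(y)=Q(y+h)+G'(y)D_Qh.$$
The right side has zero constant term. These formulas, with $D_Qv=D_Qh/t$, therefore prescribe values on the parameters, and the resulting derivation has the required properties. The values lie in $\mathcal O$ if $Q$ is admissible. ■

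A *block* is a set of data of degree at most $\Delta$. A perturbation is *supported on* a block if its coefficients in all other positions vanish. Two blocks are *separated* if no $X_j$ meets both. Define
$$E_B(j)=\{Q\text{ supported on }B:\ D_Qu_1=\dots=D_Qu_j=0\}.$$
These are the perturbations of $B$ which the first $j$ entries fail to detect. For a space $E$ of perturbations, $E^0$ denotes its members with coefficients in $\mathcal O$.

**Lemma 3.2**

(i) $E_B(j)$ has codimension at most one in $E_B(j-1)$. The two spaces are equal if $X_j\cap B=\emptyset$.

(ii) If $B$ and $B'$ are separated and $P\in E_{B'}(j)$, then $D_P$ maps $E_B(j)$ into itself.

(iii) If $Q\in E_B(T)$ is admissible, then $\operatorname{ord}(\varphi-\alpha)\le\operatorname{ord}Q(h)$.

**Proof**

Part (i) follows from linearity and (3.1).

For (ii), let $Q\in E_B(j)$. Put $Q'=D_PQ$ and $P'=D_QP$, which are supported on $B$ and $B'$ respectively. Uniqueness in Lemma 3.1 gives
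$$[D_P,D_Q]=D_{Q'}-D_{P'}.$$
Hence $D_{Q'}u_l=D_{P'}u_l$ for $l\le j$. Suppose both derivations annihilate $u_1,\dots,u_{l-1}$. The set $X_l$ misses one of the blocks, so by (3.1) one of them annihilates $u_l$. Then both do. By induction, $Q'\in E_B(j)$.

For (iii), (3.1) gives $D_Q\varphi=0$. So $D_Q(\varphi-\alpha)=A^{-1}Q(h)$, and (3.2) applies. ■

Part (iii) bounds the order of the iteration. The next lemma constructs undetected perturbations in the scalar case. Its operators $D-\lambda$ are those of the classical factorization of a linear differential operator.

**Lemma 3.3**

Let $N=1$, let $B$ be a block, and let $j_1<\dots<j_M$ be the indices $j\le J$ for which $X_j$ meets $B$. Suppose that for each $l$ there is an admissible $P_l\in E_{B_l}(j_l)$, where $B_l$ is separated from $B$ and $P_l(h)\ne0$.

Let $Q_0$ be supported on $B$, have coefficients in $\mathcal O$, and have a zero of multiplicity exactly $M$ at $h$. Then some $Q\in E_B(J)^0$ satisfies

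$$(3.4)\qquad\operatorname{ord}Q(h)=\operatorname{ord}Q_0^{(M)}(h)+\sum_{l=1}^M\operatorname{ord}P_l(h).$$

**Proof**

We construct $Q_l\in E_B(j_l)^0$ with a zero of multiplicity $M-l$ at $h$. Put
$$E=E_B(j_l-1),\qquad E'=E_B(j_l),\qquad D=D_{P_l}.$$
By Lemma 3.2, $Q_{l-1}\in E^0$, and $D$ preserves both $E$ and $E'$.

If $Q_{l-1}\in E'$, set $\lambda=0$. Otherwise $E/E'$ has dimension one. The image of $E^0$ in it is a nonzero finitely generated $\mathcal O$-module, so it is generated by the class of one $R\in E^0$. Modulo $E'$ we have $DR\equiv cR$ and $Q_{l-1}\equiv bR$, with $b,c\in\mathcal O$ and $b\neq0$. Set $\lambda=c+Db/b$, which lies in $\mathcal O$ by (3.2). In both cases
$$Q_l=DQ_{l-1}-\lambda Q_{l-1}\in(E')^0.$$

If $Q_{l-1}=(y-h)^kU$, then
$$Q_l=(y-h)^{k-1}\big[-k(Dh)U+(y-h)(DU-\lambda U)\big].$$
The multiplicity drops by one, and the leading Taylor coefficient at $h$ is multiplied by $-k\,Dh$. By (3.3), $\operatorname{ord}Dh=\operatorname{ord}P_l(h)$. Take $Q=Q_M$. ■

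## 4. COMPLEXITY WITH SEQUENTIAL ACCESS

**Theorem 4.1**

Let $N=1$ and $r,S\ge1$, and fix any order of the data. The maximal order $p(r,S)$ of an $r$-pass iteration of width $S$ satisfies

$$(4.1)\qquad S(S+1)^{r-1}\le p(r,S)\le(r+1)^2(S+1)^{r+1}.$$

**Proof**

The left inequality follows from classical Hermite interpolation. Take $n=S(S+1)^{r-1}$ and $z_1=0$. Pass $j$ appends $S$ copies of $z_j$ to the list of nodes and accumulates the $S$ new divided differences of $w$. Each is linear in the data, with coefficients polynomial in the nodes, and so needs one register.

Let $z_{j+1}$ be the real zero of the interpolant nearest to $0$. If there is only one node, let $z_{j+1}=0$. These points are functions of the record. By Lemma 2.1 with $w^*=0$, they have orders $1$, $S$, $S(S+1),\dots$. Return $z_{r+1}$.

For the right inequality put
$$s+1=\sum_{i=1}^{r+1}\big((i-1)S+1\big)=(r+1)(1+rS/2),\qquad\Delta=s.$$
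Divide the data of degree at most $s$ into blocks with $|B_i|=(i-1)S+1$, so that a pass meets them in the order $B_{r+1},B_r,\dots,B_1$. Cut each pass into $r+1$ segments, one for each block, and include the whole block in the corresponding sets $X_j$. Distinct blocks are then separated.

For $i\le r$, let $J_i$ be the number of entries $u_j$ produced before the segment of $B_i$ in pass $i$. Let $J_{r+1}=T$. We construct by induction an admissible $P_i\in E_{B_i}(J_i)$ with

$$(4.2)\qquad\operatorname{ord}P_i(h)=p_i:=1+(s-1)(S+1)^{i-1}.$$

Up to index $J_i$, the block $B_i$ meets $M=(i-1)S$ of the sets $X_j$, namely $S$ in each pass $l<i$. In pass $l$ the segment of $B_i$ precedes that of $B_l$. Its indices are therefore at most $J_l$, and $P_l$ can be used for all of them in Lemma 3.3.

The block $B_i$ has $M+1$ distinct monomials. The matrix of their derivatives of orders $0,\dots,M$ at $v\neq0$ reduces to a Vandermonde matrix in the exponents. Hence some combination $f$ of them over $K$ has a zero of multiplicity exactly $M$ at $v$.

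Put $Q_0(y)=t^sf(y/t)$. Its coefficients lie in $\mathcal O$, and $\operatorname{ord}Q_0^{(M)}(h)=s-M$. Lemma 3.3 gives $P_i$ with
$$\operatorname{ord}P_i(h)=s-M+S\sum_{l<i}p_l=s+S\sum_{l<i}(p_l-1)=p_i.$$
Since $p_i\ge1$, it is admissible. This proves (4.2).

By Lemma 3.2(iii), the order is at most $p_{r+1}\le(s+1)(S+1)^r$, which gives (4.1). ■

**Corollary 4.1**

For $N=1$, the least number of passes of width $S$ which give order $n$ is
$$\log_{S+1}n+O(\log\log n).$$
The lower bound holds for every $N$. In particular, for fixed $N$ and $S$, an iteration of width $S$ and order $n$ whose passes each read all of $\mathfrak N_n$ makes at least
$$(1-o(1))\,d_{N,n}\log_{S+1}n$$
reads as $n\to\infty$.

**Proof**

The first statement follows from (4.1). For general $N$, restrict the program to the systems $(f(y_1),y_2,\dots,y_N)$ and the points $(x_1,0,\dots,0)$. This gives a scalar program of the same width and number of passes. ■

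**Remark 4.1**

For fixed $N$, the iteration $\mathrm{IN}_n$ makes $O(d_{N,n}\log n)$ reads with $O(N^2)$ registers. So the dependence on $n$ in Conjecture 5.1 of Traub and Woźniakowski [77] is correct for the number of reads, given bounded storage and complete passes. Incomplete passes can lower the number of reads, but their number is still at least logarithmic.

At width 2 in the scalar case, the number of passes of $\mathrm{IN}_n$ can be divided asymptotically by $\lg3$ and by no more. ■

## 5. OPTIMALITY THEOREM FOR RANDOM ACCESS

We now use Definition 2.1, with no restriction on the order of reading. Fix integers $2\le\sigma<n$. For $\sigma\le s<n$ define

$$(5.1)\qquad p_0(s)=1,\qquad p_{i+1}(s)=\sigma p_i(s)+s-\sigma,\qquad R(s)=\max\{i:p_i(s)<n\}.$$

For $0\le s<\sigma$ put $R(s)=1$.

**Theorem 5.1**

(i) There is an iteration of order $n$ with storage $C_nN^\sigma$ which reads each datum of degree $s<n$ at most $R(s)$ times. The constant $C_n$ depends only on $n$.

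(ii) For each $\varepsilon\in(0,1)$ there are $\delta>0$ and $N_0$, depending only on $n$ and $\varepsilon$, with the following property. Let $N\ge N_0$, and let an iteration of order $n$ have storage $S\le\delta N^{\sigma+1}$. Then, for almost every choice of the parameters of Section 3 with $\Delta=n-1$, and all small $t$, it makes at least
$$(1-\varepsilon)R(s)M_s$$
reads of data of degree $s$, simultaneously for all $s<n$.

**Proof of (i)**

Let $w_s$ be the homogeneous part of $w$ of degree $s$. Read and store $w_0,\dots,w_{\sigma-1}$. For each $s\ge\sigma$, keep the Taylor polynomial $T_s$ of degree $\sigma-1$ of $w_s$ about some center. Initially all centers are $0$, so $T_s=0$. Put
$$\tilde w=\sum_{s<\sigma}w_s+\sum_{\sigma\le s<n}T_s,\qquad z_1=0.$$
For $p=1,\dots,n-1$ do the following.

1. For every $s$ such that $p=p_i(s)$ with $i\ge1$, read $w_s$ once and recompute $T_s$ about $z_p$.
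2. Set $z_{p+1}=z_p-F'(x)^{-1}\tilde w(z_p)$.

Return $x+z_n$. The storage and the numbers of reads are as stated.

We show by induction that $z_p-h=O(\|h\|^p)$. After step 1, each $T_s$ is centered at some $z_{p_i(s)}$ with $p_i(s)\le p<p_{i+1}(s)$. Hence
$$w_s(h)-T_s(h)=O\big(\|h\|^{s-\sigma+\sigma p_i(s)}\big)=O(\|h\|^{p+1}),$$
and $\tilde w(h)=O(\|h\|^{p+1})$. Also $\tilde w'(y)=F'(x)+O(\|h\|)$ for $y=O(\|h\|)$. Step 2 therefore gives $z_{p+1}-h=O(\|h\|^{p+1})$. ■

For (ii) we need a lemma. Fix $s$ with $\sigma\le s<n$ and write $p_i=p_i(s)$. Let $Z$ be the set of data of degree $s$ with squarefree monomials, so that $|Z|=N\binom Ns$.

**Lemma 5.1**

Let $0=J_0\le J_1\le\dots\le J_L=T$, and let $B_1,\dots,B_L\subset Z$ satisfy $|B_i|\ge\eta|Z|$. Suppose that

1. $B_i$ and $B_{i+1}$ are separated;
2. $X_j$ misses $B_i$ for $J_{i-1}<j\le J_i$;
3. each $B_i$ meets at most $C$ of the sets $X_j$, where

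$$(5.2)\qquad1\le C\le\frac{\eta^2}{16}\left(\frac{\eta N}{2s}\right)^{\sigma+1}.$$

Then $\operatorname{ord}(\varphi-\alpha)\le p_L$.

**Proof**

*Step 1: monomials with independent Taylor polynomials.* Put
$$m=\lceil\eta N/2\rceil,\qquad c=\lfloor\eta m/(4s)\rfloor,\qquad\rho=\frac\eta4\Big(\frac ms\Big)^\sigma.$$
Then $c<m$, and (5.2) gives $m>s$ and $(c+1)\rho>C$.

Each $B_i$ has a set $I_i$ of $m$ rows, in each of which it contains at least a fraction $\eta/2$ of the squarefree monomials. Discard its other rows. By averaging, each remaining row $a$ has a set $Y_a$ of $m$ variables which supports at least $(\eta/2)\binom ms$ of its monomials.

Removing $c$ variables removes at most $c\binom{m-1}{s-1}\le(\eta/4)\binom ms$ monomials. So any $Y'\subset Y_a$ of size $m-c$ supports at least $(\eta/4)\binom ms$ of them. By counting divisors, at least
$$\frac\eta4\binom ms\binom s\sigma\Big/\binom m{s-\sigma}=\frac\eta4\binom{m-s+\sigma}{\sigma}\ge\rho$$
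of these have a common factor of degree $s-\sigma$. The factor is nonzero at $v$, and a polynomial of degree $\sigma$ is determined by its derivatives of orders $0,\dots,\sigma$ at $v$. Consequently:

(5.3) For every such $Y'$, row $a$ contains at least $\rho$ monomials in the variables $Y'$ whose Taylor polynomials of degree $\sigma$ at $v$ are linearly independent over $K$.

*Step 2: the induction hypothesis.* Put $E_i=E_{B_i}(J_i)=E_{B_i}(J_{i-1})$. By Lemma 3.2, this space has codimension at most $C$ among the perturbations supported on $B_i$. Moreover $D_P$ preserves $E_{i+1}$ for $P\in E_i$. Every $P\in E_i^0$ is admissible, since $P(h)=t^sP(v)$.

Let $q_i=p_i-1$, so that $q_i=\sigma q_{i-1}+s-1$. By the elementary divisor theorem, $\mathcal O^{I_i}$ has a basis $b_1,\dots,b_m$ such that
$$\{P(v):P\in E_i^0\}=\bigoplus_k t^{d_k}\mathcal O\,b_k,\qquad0\le d_k\le\infty,$$
where $t^\infty=0$. We prove:

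$(H_i)$ At most $c$ of the exponents $d_k$ exceed $\sigma q_{i-1}$.

For $i=1$ all the exponents are zero. Indeed, $E_1$ is unconstrained and the value of each monomial at $v$ is a unit.

*Step 3: moving the zero in coordinate directions.* Assume $(H_i)$. There are then $m-c$ maps $P\in E_i^0$ with $P(v)=t^{\sigma q_{i-1}}b_k$, for distinct $k$. By (3.3),
$$D_Pv=-t^{q_i}A^{-1}b_k.$$

Let $Y$ be any set of $m$ variables. The submatrix of $A^{-1}$ with rows $Y$ and columns $I_i$ is invertible over $K$. The $Y$-components of these vectors $A^{-1}b_k$ therefore have independent reductions, and one of their minors of order $m-c$ is a unit.

Inverting the corresponding submatrix gives $Y'\subset Y$ of size $m-c$ and derivations $D_j$, $j\in Y'$. Each has the form $D_P$ with $P\in E_i^0$, and

$$(5.4)\qquad D_jv_k=t^{q_i}\delta_{jk}\quad\text{for }j,k\in Y'.$$

*Step 4: the induction step.* Suppose $(H_{i+1})$ fails. Call a linear form $\ell$ in the coefficients of $Q$ *small* if $\operatorname{ord}\ell(Q)>\sigma q_i$ for all $Q\in E_{i+1}^0$.

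There are $c+1$ members of a dual basis of $\mathcal O^{I_{i+1}}$ which give small forms when applied to $Q(v)$. Their matrix has a unit minor of order $c+1$. Inverting that submatrix gives a set $I'\subset I_{i+1}$ of $c+1$ rows and small forms
$$\ell_a(Q)=Q_a(v)+\sum_{b\notin I'}\lambda_{ab}Q_b(v),\qquad a\in I'.$$

Let $P\in E_i^0$ and let $\ell$ be small. Differentiating the coefficients of $\ell$ gives the form
$$(D_P\ell)(Q)=D_P(\ell(Q))-\ell(D_PQ).$$
It is small by (3.2), because $D_PQ\in E_{i+1}^0$ for $Q\in E_{i+1}^0$.

For each $a\in I'$, apply Step 3 to the set $Y_a$ of block $B_{i+1}$, obtaining $Y_a'$. Select monomials in row $a$ by (5.3). More than $C$ data are selected in all, so some nonzero $Q\in E_{i+1}$ is supported on them. Scale $Q$ so that its coefficients lie in $\mathcal O$ and its reduction $\bar Q$ is nonzero.

Fix $a\in I'$ and a multi-index $\beta$ on $Y_a'$ with $|\beta|\le\sigma$. Apply to $\ell_a$ the corresponding product $D^\beta$ of the derivations (5.4), in any order. The rows of $Q$ outside $I'$ vanish, and $Q_a$ involves only the variables $Y_a'$. Hence
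$$(D^\beta\ell_a)(Q)=t^{|\beta|q_i}\,\partial^\beta Q_a(v).$$
The form is small, so $\operatorname{ord}\partial^\beta Q_a(v)>(\sigma-|\beta|)q_i\ge0$. Thus the Taylor polynomial of degree $\sigma$ of $\bar Q_a$ at $v$ is zero. By (5.3), $\bar Q=0$. This contradiction proves $(H_{i+1})$.

Finally, $(H_L)$ and $c<m$ give $P\in E_L^0$ with $\operatorname{ord}P(h)\le s+\sigma q_{L-1}=p_L$. Lemma 3.2(iii) completes the proof. ■

**Proof of Theorem 5.1(ii)**

Suppose a datum of degree $s<n$ is never read. Perturb that coefficient alone, by $1$ if $s>0$ and by $t$ if $s=0$. Lemma 3.2(iii) bounds the order by $\max(1,s)<n$, which is impossible. This settles the case $s<\sigma$.

Let $s\ge\sigma$ and $L=R(s)$. Since $|Z|/M_s\to1$ and $\varepsilon$ is arbitrary, it suffices to exclude a path with at most $(1-\varepsilon)L|Z|$ reads from $Z$. Put
$$g=\lceil4L/\varepsilon\rceil,\qquad\kappa=\lceil4g/\varepsilon\rceil,$$
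and take $N$ so large that $|Z|\ge4\kappa/\varepsilon$.

Cut the path into $L\kappa$ segments, each with at most $(1-3\varepsilon/4)|Z|/\kappa$ reads from $Z$. Group them into $L$ phases of $\kappa$ consecutive segments, and let $J_i$ be the last index of phase $i$. The *trace* of a datum is the set of segments in which it is read.

We choose the blocks in turn, each consisting of data with a common trace of size at most $g$. At stage $i$:

- at least $3\varepsilon|Z|/4$ data of $Z$ are unread in phase $i$;
- at most $L|Z|/g\le\varepsilon|Z|/4$ have a trace of size greater than $g$;
- for $i>1$, at most $g|Z|/\kappa\le\varepsilon|Z|/4$ have a trace which meets that of $B_{i-1}$.

So at least $\varepsilon|Z|/4$ data have the first property and neither of the others. They have at most $(L\kappa+1)^g$ different traces. Let $B_i$ be a largest class among them with a common trace.

The hypotheses of Lemma 5.1 hold with
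$$\eta=\frac{\varepsilon}{4(L\kappa+1)^g},\qquad C=gS,$$
provided $\delta$ is small enough for (5.2). The order is then at most $p_L<n$, a contradiction. Only finitely many pairs $(s,\sigma)$ occur, so one choice of $\delta$ and $N_0$ serves for all. ■

**Corollary 5.1**

Suppose a datum must be evaluated afresh at each read, at cost $c(F^{(s)})/M_s$ for degree $s$. Let $n$ and $\sigma$ be fixed, $N\to\infty$, and $C_nN^\sigma\le S=o(N^{\sigma+1})$. The least worst-case information cost of a step of order $n$ with storage $S$ is
$$(1+o(1))\sum_{s<n}R(s)\,c(F^{(s)}).$$
No relation among the nonnegative costs $c(F^{(s)})$ is required. ■

**Example 5.1**

For $\sigma=2$ we have $p_i(s)=1+(s-1)(2^i-1)$, which gives the formula in Section 1(b). In particular $R(2)=\lceil\lg n\rceil-1$. This is the number of times $\mathrm{IN}_n$ reads $F''$, since its first inner step needs only $F$ and $F'$.

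For $n=16$, the iteration $\mathrm{IN}_{16}$ reads each of $F'',\dots,F^{(15)}$ three times. The optimal counts are three for $F''$ and $F'''$, two for $F^{(4)}$ and $F^{(5)}$, and one for the others. ■

## 6. MAXIMAL ORDER FOR A SPECIAL PROBLEM

Let $N=1$ and $F=f+g$. One processor holds the data of $f$ at $x$, and another those of $g$. Their storage is unrestricted. They follow a finite tree in which each message is one real number, a semialgebraic function of $x$, the earlier messages and finitely many of the sender's data. Semialgebraic tests on the same arguments may direct the branching.

After $m$ messages, one processor returns the new approximation, using its own data if it wishes. The order estimate is required for all polynomials $f,g$ and all simple zeros of their sum.

A *schedule* specifies the sender of each message. Starting from $(a,b)=(0,0)$, make the replacements

$$(6.1)\qquad\begin{aligned}a&\leftarrow a+\max(1,b)&&\text{when the holder of }f\text{ sends},\\b&\leftarrow b+\max(1,a)&&\text{when the holder of }g\text{ sends}.\end{aligned}$$

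Let $\mathrm{Fib}(1)=\mathrm{Fib}(2)=1,\ \mathrm{Fib}(3)=2,\dots$ be the Fibonacci numbers.

**Theorem 6.1**

(i) For a given schedule, with final pair $(a,b)$, the maximal order is $\max(1,b)$ if the holder of $f$ returns the result. It is $\max(1,a)$ if the holder of $g$ does.

(ii) Over all schedules, including adaptive ones, the maximal order with $m$ messages is $m$ for $1\le m\le4$, and $2\,\mathrm{Fib}(m-1)$ for $m\ge4$.

**Proof**

*The bound in (i).* In Section 3 take $\Delta=m+1$. Adjoin to the parameters all coefficients of a polynomial $\Gamma$ of degree $\Delta$. Put $g(y)=\Gamma(y-\alpha)$ and $f=F-g$.

A perturbation is now a pair $(Q_f,Q_g)$, with $Q=Q_f+Q_g$ in (3.3). Lemma 3.1 holds with the additional prescription
$$(D_Q\Gamma)(y)=Q_g(y+h)+\Gamma'(y)D_Qh.$$
Let $u_1,\dots,u_{m+1}$ be the messages followed by the result, and let $X_j$ be the data of the processor which computes $u_j$. Then (3.1) holds and the two sets of data are separated blocks. Lemmas 3.2 and 3.3 hold with the same proofs.

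Let $(a_j,b_j)$ be the pair after $j$ messages. We claim that $E_f(j)$ contains an admissible perturbation with $\operatorname{ord}Q(h)=\max(1,a_j)$, and $E_g(j)$ one with $\operatorname{ord}Q(h)=\max(1,b_j)$. We use induction on $j$. By symmetry it suffices to treat $f$.

If the holder of $f$ has sent nothing, take $Q=t$. Otherwise let its messages have indices $j_1<\dots<j_M\le j$. By induction, $E_g(j_l-1)=E_g(j_l)$ contains an admissible $P_l$ with $\operatorname{ord}P_l(h)=\max(1,b_{j_l-1})$. Apply Lemma 3.3 with $Q_0=(y-h)^M$. By (6.1), the right side of (3.4) is $a_j\ge1$. This proves the claim.

If the holder of $f$ returns the result, then $E_g(m+1)=E_g(m)$. Lemma 3.2(iii) bounds the order by $\max(1,b_m)$. The other case is symmetric.

*Attainment in (i).* Take $n\ge\max(2,a_m,b_m)$, and let $w_f,w_g$ be the two Taylor polynomials. Both processors keep Hermite interpolants $H_f,H_g$ of them. We maintain the property that the guaranteed orders of the nodes of $H_f$ sum to $a$, and those of $H_g$ sum to $b$.

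When the holder of $f$ is to send, it chooses a node $z$ as follows.

- If $H_g$ has no nodes, then $z=0$.
- If $H_g$ has one node, then $z$ is that node.
- Otherwise $z$ is the real zero of $w_f+H_g$ nearest to $0$.

In each case $z$ approximates $h$ to order $\max(1,b)$; in the last case this is Lemma 2.1.

In the first two cases both processors know $z$, and the message is the new divided difference of $w_f$. In the third case the message is $z$ itself. This also communicates the value $w_f(z)=-H_g(z)$. If $z$ coincides with an earlier node of $H_f$, a branch identifies that node, and the new confluent divided difference is sent instead.

Thus one message adds $z$ to the nodes of $H_f$, in agreement with (6.1). The holder of $g$ acts symmetrically. At the end, the returning processor outputs $x+z$, where $z$ is the node it would choose next.

*Proof of (ii).* An adaptive program follows a single schedule on the path used above. It remains to maximize (6.1).

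Let $\xi_j=\max(a_j,b_j)$ and $\zeta_j=\max(1,\min(a_j,b_j))$. For $j\ge1$,
$$\xi_{j+1}\le\xi_j+\zeta_j,\qquad\zeta_{j+1}\le\xi_j.$$
Up to symmetry, the possible pairs are:

| Messages | Pairs |
|---|---|
| 1 | (1,0) |
| 2 | (2,0), (1,1) |
| 3 | (3,0), (2,2), (2,1) |
| 4 | (4,0), (4,2), (3,3), (3,2), (3,1) |

This gives the result for $m\le4$, and shows that $\xi_4\le4$ and $\xi_5\le6$. Since $\xi_{j+1}\le\xi_j+\xi_{j-1}$, we get $\xi_m\le2\,\mathrm{Fib}(m-1)$ for $m\ge4$.

The schedule $f,f,g,f,g,f,\dots$ gives the pairs
$$(1,0),\ (2,0),\ (2,2),\ (4,2),\ (4,6),\ (10,6),\dots$$
and attains this bound. ■

**Remark 6.1**

By (i), order $n\ge2$ requires $n$ messages if they all travel in one direction. By (ii), interaction reduces the number to $\log_\tau n+O(1)$, where $\tau=(1+\sqrt5)/2$, and no semialgebraic choice of messages reduces it further. ■
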